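# The Exact Query Complexity of Bayesian Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must locate a uniformly random point of the unit interval to accuracy $\varepsilon$ using comparison queries. An adversary who sees the queries, but not the responses, must not be able to locate it to accuracy $\delta$ with probability above $1/L$. Exactly how many queries does the learner need? The best known bounds differ by at least $4L$.

We show that the answer is
$$\left\lceil \log\frac1{L\delta}\right\rceil+L\log\frac\delta\varepsilon+L-1$$
whenever $\delta/\varepsilon\ge2$ is a power of two and $1/(L\delta)$ is an integer. For an arbitrary integer ratio $\delta/\varepsilon\ge2$, and $1/\delta\ge L+2\sqrt L+2$, we determine the query complexity to within $O(\sqrt L)$. The coefficient of $L$ is one plus the average depth of an optimal binary tree with $\delta/\varepsilon$ equally likely leaves. The lower bounds come from two potential functions of the adversary's posterior. The new upper bound uses dependent rounding to balance the lengths of the decoy searches.

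*Keywords:* private sequential learning, query complexity, posterior martingale, dependent rounding.

## 1 Introduction

What does it cost to keep a false lead alive? A learner who searches in view of an adversary can protect herself by running decoy searches alongside the true one. Xu (2019) showed that, to first order, each of the $L$ searches must be paid for in full. Xu, Xu and Yang (2021a) showed that the decoys are needed only late in the search, and confined the query complexity to a range of width about $4L$.

That range leaves about four queries per search unaccounted for. When the two parties have comparable accuracy goals, this is as large as the cost of the search itself. The present paper determines that cost. Under the dyadic convention on the parameters adopted by Xu (2019), we obtain the query complexity exactly.

### 1.1 The Model: Bayesian Private Learning

We use the model of Tsitsiklis, Xu and Xu (2018) and Xu (2019). The *target* $X^*$ is uniform on $[0,1)$. The learner holds an independent uniform seed $Y$.

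A *learner strategy* with $n$ queries chooses each $Q_i\in[0,1)$ as a measurable function of $Y$ and the earlier responses, and receives
$$R_i=\mathbb I(X^*\le Q_i),\qquad i=1,\dots,n.$$
It then outputs an estimator $\widehat X$, a function of $Y$ and all the responses. The adversary knows the strategy. Her estimator $\widehat X^a$ is a function of $(Q_1,\dots,Q_n)$ and of independent randomness.

**Definition 1.** A strategy is *$\varepsilon$-accurate* if $\mathbb P(|\widehat X-X^*|\le\varepsilon/2)=1$. It is *$(\delta,L)$-private* if every adversary estimator satisfies
$$\mathbb P(|\widehat X^a-X^*|\le\delta/2)\le 1/L.$$
The *query complexity* $N(\varepsilon,\delta,L)$ is the least $n$ for which some strategy has both properties.

### 1.2 Notation and Convention

Logarithms are to base $2$. We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$, and $|I|$ for the length of an interval $I$. A *window* is an open interval of length $\delta$. Endpoints of intervals carry no probability and are ignored. A strategy that finishes early places its remaining queries at $0$.

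Throughout,
$$\rho=\frac\delta\varepsilon,\qquad k=\lfloor\log\rho\rfloor,\qquad c(\rho)=k+3-\frac{2^{k+1}}\rho .$$
Elementary calculus gives $1+\log\rho\le c(\rho)<1.09+\log\rho$, with equality on the left exactly at powers of two. For integer $\rho$, the number $c(\rho)-1$ is the least average depth of a binary tree with $\rho$ leaves (Knuth, 1998, Section 5.3.1).

## 2 Main Result

We work in the regime where $L\ge2$ is an integer and
$$2\varepsilon\le\delta\le 1/L. \tag{1}$$
If $\delta>1/L$, a blind guess defeats every strategy. The best previous bounds, due to Xu, Xu and Yang (2021a, Theorem 1), are
$$\left\lfloor\log\frac1{L\delta}\right\rfloor+L(\log\rho-2)-1\;\le\;N(\varepsilon,\delta,L)\;\le\;\left\lfloor\log\frac1{L\delta}\right\rfloor+L(\lceil\log\rho\rceil+2)-1. \tag{2}$$

**Theorem 1 (Exact Query Complexity).** *Assume (1). If $\rho$ is a power of two and $1/(L\delta)$ is an integer, then*
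$$N(\varepsilon,\delta,L)=\left\lceil\log\frac1{L\delta}\right\rceil+L\log\frac\delta\varepsilon+L-1 .$$
*The right-hand side remains a lower bound when $1/(L\delta)$ is not an integer.*

The hypotheses hold whenever $\varepsilon$, $\delta$ and $1/L$ are powers of $1/2$, which is the standing convention in Xu (2019). The strategy attaining this value is that of Xu, Xu and Yang (2021a), counted without rounding losses. Our contribution in Theorem 1 is the lower bound.

For other values of $\rho$, we improve both sides of (2).

**Theorem 2 (General Parameters).** *Assume (1).*

1. *Upper bound: if $1/\delta\ge L+2\sqrt L+2$, then*
$$N(\varepsilon,\delta,L)\le\left\lceil\log\frac1\delta\right\rceil+L\left(c(\rho)+\frac{\lceil\rho\rceil-\rho}{\rho}\right)+5\lceil\sqrt L\,\rceil .$$
2. *Lower bound:*
$$N(\varepsilon,\delta,L)\ge\log\frac1{L\delta}+L\,c(\rho)-2 .$$

The lower bound exceeds that in (2) by at least $3L-1$ throughout the regime (1). The upper bound is smaller than that in (2) by at least $L-O(\sqrt L)$, so it is an improvement once $L$ is large. For integer $\rho$, the two coefficients of $L$ agree.

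**Corollary 1.** *If $\rho\ge2$ is an integer and $1/\delta\ge L+2\sqrt L+2$, then*
$$N(\varepsilon,\delta,L)=\log\frac1{L\delta}+L\,c(\rho)+O(\sqrt L),$$
*with an absolute implied constant.*

For example, when $\delta=3\varepsilon$, each unit of privacy costs $8/3$ queries. Some room between $1/\delta$ and $L$ is necessary for this conclusion. In Section 8 we find the exact complexity at $\delta=1/L$, where the same ratio costs $3$ queries per unit.

## 3 Motivating Applications

Tsitsiklis, Xu and Xu (2018) motivate the model by a firm that tests prices in public while hiding its final price from a competitor. As Xu, Xu and Yang (2021a) point out, such a competitor often needs nearly the same accuracy as the firm. Then $\log\rho$ is small, and the gap in (2) affects the leading term in $L$.

For instance, take $\varepsilon=2^{-20}$, $\delta=2^{-16}$ and $L=2^{10}$.

| | Lower bound | Upper bound |
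|---|---|---|
| Xu (2019) | negative | 11,263 |
| Xu, Xu and Yang (2021a), as stated in (2) | 2,053 | 6,149 |
| Theorem 1 | 5,125 | 5,125 |

## 4 Related Literature

Tsitsiklis, Xu and Xu (2018) introduced private sequential learning and the Replicated Bisection strategy. For $\varepsilon<\delta/4$ and $\delta<1/L$, the main theorem of Xu (2019) gives
$$L(\log\rho-1-3\log\log\rho)\le N(\varepsilon,\delta,L)\le L\log\frac1{L\varepsilon}+L-1.$$
Its lower bound uses an adversary who samples a location in proportion to the number of queries near it.

The closest work to ours is Xu, Xu and Yang (2021a). Their learner runs an ordinary bisection before replicating, and their adversary discards an initial segment of the queries before sampling. We use both ideas, as well as Xu's idea of averaging over the queries.

Later work has changed the model. Xu, Xu and Yang (2021b) treat convex optimization with gradient feedback. Sun and Zhou (2026) prove achievability results for noisy, set-valued queries. Neither narrows (2), and we know of no other work that does.

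Several of our tools are classical:

1. Steering an observer's posterior along a prescribed martingale is the splitting lemma of Aumann and Maschler (1995); see also Kamenica and Gentzkow (2011).
2. Our rounding step is a form of pivotal sampling (Deville and Tillé, 1998) and dependent rounding (Gandhi et al., 2006).
3. Our first potential is a truncation of the optimal path length of a binary tree. It is related to the optimality of Huffman trees for concave node costs (Glassey and Karp, 1976).

We prove the versions we need.

## 5 Proof Overview

Replicated Bisection cuts an interval into $L$ blocks of length $\delta$ and performs the same search in each. A block costs one query for its boundary and $\lceil\log\rho\rceil$ for its search. An optimal search tree has a smaller average depth. This does not help when the searches are identical, because they all reach a deep leaf together.

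We therefore divide the blocks into about $\sqrt L$ groups that no window can bridge. Searches are identical within a group. Across groups they are coupled so that, in every outcome, close to the expected number reach a deep leaf.

The lower bound has three steps.

1. *The posterior* (Section 7.1). The queries cut the interval into cells. The adversary's posterior is a martingale. Just after a query is announced, the posterior is still flat on the cell which that query cuts.
2. *Cell sampling* (Section 7.2). The adversary picks a random query and guesses the midpoint of the cell it cut. This extracts value from queries that merely create block boundaries, as well as from those that search inside a block. A first potential function accounts for both kinds, and proves Theorem 1.
3. *Neighboring cells* (Section 7.3). When $\rho$ is not a power of two, the first potential would let the learner profit from blocks of length $2^k\varepsilon<\delta$. However, a window covering such a block also covers part of its neighbor. A second potential measures this effect and yields the coefficient $c(\rho)$.

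## 6 The Upper Bound

To prove privacy, we may give the adversary a *record* that contains the queries and possibly more. It suffices that, conditional on the record, the target has a density giving mass at most $1/L$ to every window.

### 6.1 Bisection Followed by Replication

For completeness, we first count the queries in the strategy of Xu, Xu and Yang (2021a).

**Proposition 1.** *Assume (1). If $1/(L\delta)$ is an integer, then*
$$N(\varepsilon,\delta,L)\le\left\lceil\log\frac1{L\delta}\right\rceil+L\lceil\log\rho\rceil+L-1.$$

*Proof.* Partition $[0,1)$ into intervals of length $L\delta$, and find the one containing $X^*$ by binary search. Cut it into $L$ blocks of length $\delta$ using $L-1$ queries. Run $\lceil\log\rho\rceil$ rounds of bisection in the target's block. In each round, submit the corresponding query in all $L$ blocks, from left to right. This locates $X^*$ in a piece of length at most $\varepsilon$.

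The queries are determined by the interval of length $L\delta$ and the position of the final piece within its block. Given these, $X^*$ is uniform on $L$ translates of one piece by consecutive multiples of $\delta$. A window contains at most one of the $L$ translates of any point, so its mass is at most $1/L$. ∎

This proves the upper bound in Theorem 1.

### 6.2 Steering the Posterior

We describe the next strategy through its effect on the posterior. A *state* is a list of disjoint intervals $I_j$ with weights $w_j$, determined by the record, with two properties. First, the learner knows the index $J$ of the interval containing $X^*$. Second, given the record, $J=j$ with probability $w_j$, and $X^*$ is then uniform on $I_j$.

The initial state is $[0,1)$ with weight one. Two moves lead from a state to a state.

*Cut.* Query a point of some $I_j$, chosen as a function of the record. Replace $I_j$ by its two parts, with weights proportional to their lengths.

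*Reweight.* Let $\Lambda$ be a finitely supported distribution on probability vectors, determined by the record, with mean $w$. The learner draws $w'$ with probability $\Lambda(w')w'_J/w_J$ and adds it to the record. These probabilities sum to one. The joint probability of $J=j$ and the draw $w'$ is $\Lambda(w')w'_j$, and the draw depends on $X^*$ only through $J$. Hence the same intervals, with weights $w'$, form a state. Intervals of weight zero are dropped. This move uses no query.

All the draws can be generated from the seed $Y$. Call a number *fractional* if it lies in $(0,1)$.

**Lemma 1 (Rounding).** *Let $x\in[0,1]^m$ and $a\in\mathbb R^m$.*

1. *There is a finitely supported random $x'\in[0,1]^m$ with mean $x$ such that $a\cdot x'=a\cdot x$ and at most one coordinate of $x'$ is fractional.*
2. *There is a random $x''\in\{0,1\}^m$ with mean $x$ such that $|a\cdot(x''-x)|\le\max_j|a_j|$.*

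*Proof.* Write $x$ as a convex combination of the vertices of the polytope $\{y\in[0,1]^m:a\cdot y=a\cdot x\}$. Each vertex has at most one fractional coordinate, which proves the first claim. For the second, round that coordinate to $0$ or $1$ at random, preserving its mean. ∎

### 6.3 A Balanced Search Tree

Let $r=\lceil\rho\rceil$. We divide a block of length $\delta$ into $2^k$ pieces of two kinds. There are $2^{k+1}-r$ *single* pieces of length $\varepsilon$. If $\rho>2^k$, there are also $r-2^k$ *double* pieces of length $\lambda\varepsilon$, where
$$\lambda=1+\frac{\rho-2^k}{r-2^k}\in(1,2].$$
The lengths sum to $\delta$.

Arrange the pieces as the leaves of a complete binary tree of depth $k$, dividing the doubles below each node as evenly as possible between its children. Each node $v$ is a sub-interval of the block. Let $\pi(v)$ be the fraction of its length that lies in double pieces. At the root this fraction is
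$$\pi_0=1-\frac{2^{k+1}-r}{\rho}.$$

A node with $2^j$ pieces, $m$ of them double, has $\pi=\lambda m/(2^j+(\lambda-1)m)$. This is increasing and concave in $m$, so its largest increment is from $m=0$ to $m=1$. Siblings $v,v'$ with $2^j$ pieces each therefore satisfy
$$|\pi(v)-\pi(v')|\le 1\wedge2^{1-j}. \tag{3}$$
If there are no doubles, then $\pi\equiv0$ and (3) is trivial.

### 6.4 Grouped Replicated Search

We now prove the upper bound in Theorem 2. Put $g=\lceil\sqrt L\,\rceil\ge2$ and $B=\lfloor1/\delta\rfloor$. Partition $[0,1)$ into $B$ blocks. The first $B-g$ have length $\delta$. The last $g$, called *wide*, have length $\delta+(1-B\delta)/g$, which lies in $[\delta,(1+1/g)\delta]$. The hypothesis on $\delta$ gives
$$(L+g)(1+1/g)\,\delta\le(L+2\sqrt L+2)\,\delta\le1. \tag{4}$$

**Phase 1: Selecting blocks.** Cut at the left end of the first wide block. Throughout this phase, every interval of the state is a run of blocks of equal length. Define its *occupancy* as $L+g$ times its weight per block. By (4), the occupancies lie in $[0,1]$.

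Reweight using Lemma 1(1), with $x$ the occupancies and $a$ the numbers of blocks in the runs. At most one run now has fractional occupancy. Since $a\cdot x=L+g$ is an integer, such a run has at least two blocks. Cut it into two runs of nearly equal size, reweight again, and repeat.

An occupancy of $0$ or $1$ never changes, because rounding preserves means. So any new fractional run is one of the two halves just created, and after at most $\lceil\log B\rceil$ halvings there is none. Cut the surviving runs into individual blocks.

The state now consists of $L+g$ blocks of equal weight. The number of queries so far is at most $1+\lceil\log B\rceil+(L+g-1)$.

**Phase 2: Forming groups.** Place these blocks, in left-to-right order, around a cycle. Fix $g$ positions on the cycle with at most $\lceil L/g\rceil\le g$ other positions between consecutive ones. Reweight by rotating this pattern uniformly at random, dropping the blocks it selects, and giving the others weight $1/L$. Every block has mean weight $1/(L+g)$, as required.

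The dropped blocks separate the $L$ survivors, in their linear order, into *groups* of at most $g$ blocks. Distinct groups are at distance at least $\delta$.

**Phase 3: Coupled search.** Copy the tree of Section 6.3 into each surviving block, scaling it linearly in the wide ones. Each group $G$ has a current node $v_G$, initially the root. The state consists of the copies of $v_G$ in the blocks of $G$, over all groups, each with weight $1/L$.

Perform $k$ rounds. In each round, cut all $L$ intervals, from left to right, between the two children $v_G^-,v_G^+$ of the current node. Let $n_G$ be the number of blocks in $G$, and apply Lemma 1(2) with
$$x_G=\frac{|v_G^-|}{|v_G|},\qquad a_G=n_G\bigl(\pi(v_G^-)-\pi(v_G^+)\bigr).$$
Reweight so that, in every block of $G$, the two children have weights $x''_G/L$ and $(1-x''_G)/L$. The surviving child becomes the current node.

Since $\pi(v_G)=x_G\pi(v_G^-)+(1-x_G)\pi(v_G^+)$, a round changes $\sum_Gn_G\pi(v_G)$ by exactly $a\cdot(x''-x)$. By (3), in every outcome the number of blocks that end at a double piece is at most
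$$L\pi_0+g\sum_{j\ge0}(1\wedge2^{1-j})=L\pi_0+3g.$$

**Phase 4: Finishing.** Cut each of the $L$ pieces into the fewest equal parts of length at most $\varepsilon$. In a block of length $\delta$, this takes no query for a single piece and one for a double. A wide block is longer by a factor of at most $3/2$, so it takes at most one further query. The learner outputs the midpoint of the part containing $X^*$, which is $\varepsilon$-accurate.

*Privacy.* Phase 4 does not change the posterior. A window meets at most one group $G$. Given the record and that $X^*$ lies in $G$, its block is uniform among the $n_G$ blocks of $G$, independently of its relative position in that block. Points with the same relative position in different blocks are at least $\delta$ apart, so the window contains at most one of them. Its mass is therefore at most $(n_G/L)(1/n_G)=1/L$.

*Number of queries.* The total is at most
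$$\bigl(\lceil\log B\rceil+L+g\bigr)+kL+\bigl(L\pi_0+4g\bigr).$$
Since $k+1+\pi_0=c(\rho)+(r-\rho)/\rho$, the upper bound in Theorem 2 follows. ∎

## 7 The Lower Bound

Fix an $\varepsilon$-accurate strategy with $n$ queries, and assume $\rho\ge2$. **In this section, lengths are measured in units of $\delta$.** Thus $X^*$ has density $\delta$ on $[0,1/\delta)$, windows have length one, and $\varepsilon$ becomes $1/\rho$. Put
$$b=\frac{2^k}\rho\in\left(\tfrac12,1\right],\qquad\beta=1-b,\qquad\text{so that}\quad c(\rho)=k+1+2\beta.$$

### 7.1 The Adversary's Posterior

Let $\mathcal F_i=\sigma(Q_1,\dots,Q_i)$, and let $\mu_i$ be the conditional law of $X^*$ given $\mathcal F_i$. The first $i$ queries cut $(0,1/\delta)$ into open intervals, called *cells*. Denote their collection by $\mathcal P_i$. If a function $f$ is constant on a cell $C$, write $f(C)$ for its value there.

**Lemma 2.** *The following hold.*

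1. *For $i\ge1$, the law $\mu_i$ has a density $f_i$ that is constant on each $C\in\mathcal P_{i-1}$. With $f_0\equiv\delta$, we have $\mathbb E[f_i(C)\mid\mathcal F_{i-1}]=f_{i-1}(C)$.*
2. *For $0\le t\le n$, we have $\mathbb E\sum_{C\in\mathcal P_t}f_t(C)\le\delta2^t$.*
3. *Almost surely, every $C\in\mathcal P_n$ with $f_n(C)>0$ has length at most $1/\rho$. Also, $2^n\ge\rho/\delta$.*

The proof is in Appendix A.1. Define
$$Z=\sup_{W\text{ a window}}\mu_n(W),\qquad Z_i=\mathbb E[Z\mid\mathcal F_i].$$
The mass of a window is continuous in its position, so it suffices to consider windows with rational centers. Consequently, $Z_0$ is the supremum of the adversary's success probability, and a private strategy has $Z_0\le1/L$. Taking conditional expectations also shows that, almost surely,
$$\mu_i(W)\le Z_i\qquad\text{for all $i$ and all windows }W. \tag{5}$$

Both lower bounds follow from the next inequality.

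**Proposition 2.** *For every integer $0\le t\le n$,*
$$(n-t)\,Z_0\ge c(\rho)-(1+\beta)\,\delta2^t .$$

Fix $t$ for the rest of the proof, and consider the queries with index $i>t$. Call query $i$ *idle* if it equals $0$ or repeats an earlier query. Otherwise it cuts a cell $C_i\in\mathcal P_{i-1}$, and we define
$$\ell_i=|C_i|,\qquad\theta_i=f_i(C_i),\qquad u_i=\theta_i\,(\ell_i\wedge b).$$
For an idle query, put $u_i=0$. Since $\mathbb EZ_i=Z_0$,
$$(n-t)Z_0=\sum_{i>t}\mathbb E\,u_i+\sum_{i>t}\mathbb E\,(Z_i-u_i). \tag{6}$$
We bound the two sums in turn.

### 7.2 Cell-Sampling Estimator

Suppose that the adversary draws $i$ uniformly from $\{t+1,\dots,n\}$ and guesses the midpoint of $C_i$. Given $i$ and $\mathcal F_i$, she succeeds with probability at least $\theta_i(\ell_i\wedge1)\ge u_i$. The first sum in (6) thus measures the performance of an explicit estimator.

**Lemma 3.** $\displaystyle\sum_{i>t}\mathbb E\,u_i\ge k+1-b\,\delta2^t$.

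*Proof.* Define
$$A_j(\ell)=(j+1)\ell-\frac{2^j}\rho,\qquad V(\ell)=\max\{0,A_0(\ell),\dots,A_k(\ell)\}.$$
Since $j+1\le2^j$, we have $V(\ell)=0$ for $\ell\le1/\rho$. We claim that, whenever $\ell=\ell'+\ell''$,
$$V(\ell)\le V(\ell')+V(\ell'')+(\ell\wedge b). \tag{7}$$
Indeed, $A_j(\ell)=A_j(\ell')+A_j(\ell'')+2^j/\rho$ and $2^j/\rho\le b$, which gives the bound with $b$. Also, $A_0(\ell)\le\ell$, and $A_j(\ell)=A_{j-1}(\ell')+A_{j-1}(\ell'')+\ell$ for $j\ge1$. This gives the bound with $\ell$.

Consider the bounded potential
$$\Phi_i=\sum_{C\in\mathcal P_i}f_i(C)\,V(|C|).$$
Pass from $\Phi_{i-1}$ to $\Phi_i$ in two steps. First replace $f_{i-1}$ by $f_i$, keeping the partition. By Lemma 2(1), this preserves the expectation. Then cut $C_i$. By (7), this lowers the potential by at most $u_i$.

Lemma 2(3) gives $\Phi_n=0$. Finally, $V(\ell)\ge A_k(\ell)=(k+1)\ell-b$, so Lemma 2(2) gives $\mathbb E\Phi_t\ge k+1-b\,\delta2^t$. Summing over $i$ proves the lemma. ∎

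By (5), $u_i\le Z_i$. When $\rho$ is a power of two we have $\beta=0$, and Proposition 2 is already proved. The next subsection is needed only for Theorem 2.

### 7.3 The Cost of Neighboring Cells

**Lemma 4.** $\displaystyle\sum_{i>t}\mathbb E\,(Z_i-u_i)\ge2\beta\,(1-\delta2^t)$.

We first set up the proof. Call a non-idle query $i>t$ *long* if $\ell_i>1$, and *short* otherwise. The location of a long query is a *junction*. A short query is *critical* if both endpoints of the cell it cuts are junctions. For a critical query $i$, let $\mathcal J_i$ consist of the indices of the two long queries at those endpoints. For all other queries, let $\mathcal J_i=\emptyset$.

*The potential.* For $C\in\mathcal P_i$, put $m_i(C)=f_i(C)(|C|\wedge1)$. Define
$$\Psi_i=2\sum_{C\in\mathcal P_i}f_i(C)\,(|C|-1)_+\;+\;\sum_{e}\bigl(m_i(C_e^-)+m_i(C_e^+)-Z_i\bigr)_+ .$$
The second sum runs over the junctions $e$ created by time $i$, and $C_e^-,C_e^+\in\mathcal P_i$ are the two cells adjacent to $e$. Note that $0\le\Psi_i\le2$.

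Let $\Psi_i^-$ be the same expression with density $f_i$ and level $Z_i$, but with the cells and junctions of time $i-1$. Then $\Delta_i=\Psi_i^--\Psi_i$ is the decrease caused by the $i$th cut.

*The reserves.* For a long query $j$ and $i\ge j$, define
$$S_j(i)=\int_{\{y:\;Q_j\in(y,y+1)\subset C_j\}}\bigl[Z_i-\mu_i((y,y+1))\bigr]\,dy .$$
If $j$ is not long, put $S_j\equiv0$. The domain of integration is $\mathcal F_j$-measurable and has measure at most one. By (5), the process $(S_j(i))_{i\ge j}$ is a bounded nonnegative martingale.

In the following estimate, a long query sets aside a reserve, and critical queries later draw on it.

**Lemma 5 (One Query).** *For every $i>t$, almost surely,*
$$Z_i-u_i\;\ge\;\beta\Delta_i+b\,S_i(i)-\frac b2\sum_{j\in\mathcal J_i}S_j(i). \tag{8}$$

*Proof.* For an idle query the right-hand side is zero. Otherwise, write $z,u,\theta,\ell,\Delta$ for $Z_i,u_i,\theta_i,\ell_i,\Delta_i$. Let $\ell',\ell''$ be the lengths of the two new cells.

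*Case 1: the query is long.* Put $\sigma=(\ell'\wedge1)+(\ell''\wedge1)$. The cut has three effects on the potential:

- The first sum decreases by $2\theta(\sigma-1)$.
- The terms at the endpoints of $C_i$, if present, decrease by at most $\theta(2-\sigma)$ in total.
- The new junction contributes at least $\theta\sigma-z$.

Hence
$$\Delta\le2\theta(\sigma-1)+\theta(2-\sigma)-(\theta\sigma-z)=z .$$
Every window inside $C_i$ has mass $\theta$, so $\theta\le z$ and $S_i(i)\le z-\theta$. Therefore
$$z-u=\beta z+b(z-\theta)\ge\beta\Delta+b\,S_i(i).$$

In the remaining cases the query is short. Then $S_i(i)=0$, and only the terms at the endpoints of $C_i$ can change. They decrease by at most $\theta\ell''$ and $\theta\ell'$ respectively. With (5), this gives
$$\Delta\le\theta\ell\le z. \tag{9}$$

*Case 2: the query is short and $\theta\le z$.* Here $z-u\ge z-b\theta\ge\beta z\ge\beta\Delta$, which implies (8).

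*Case 3: the query is short and $\theta>z$.* By (9), $\ell<1$. Define $p$ and $v$ by
$$z=\theta\ell+p(1-\ell),\qquad v=\theta-p.$$
Then $p\ge0$ and $v>0$, and
$$z-u=p\,\bigl(1-(\ell\wedge b)\bigr)+v(\ell-b)_+\ge\beta p+v(\ell-b)_+ . \tag{10}$$

Let $e$ be an endpoint of $C_i$ that is a junction. Let $C'$ be the cell on the other side of $e$, and put
$$\theta'=f_i(C'),\qquad a=|C'|\wedge1,\qquad d_e=(\ell+a-1)_+\le\ell.$$
The term of $\Psi_i^-$ at $e$ is $(\theta\ell+\theta'a-z)_+$.

If $d_e=0$, the two cells fit in one window, so this term vanishes by (5). If $d_e>0$, apply (5) to the window formed by $C_i$ and the adjacent length $1-\ell$ of $C'$. This gives $\theta'\le p$, so the term is at most $pa-p(1-\ell)=pd_e$.

Let $D$ be the sum of $d_e$ over the endpoints of $C_i$ that are junctions. The terms remain nonnegative after the cut, so
$$\Delta\le pD. \tag{11}$$
If $D\le1$, then (10) and (11) prove (8).

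Suppose that $D>1$. Since each $d_e<1$, the query is critical. Consider an endpoint $e=Q_j$ with $d_e>0$, and slide the window just used toward $C'$ by a distance $y\in(0,d_e)$. It still contains $e$ and lies in $C_i\cup\{e\}\cup C'\subset C_j$. Its mass is at most
$$\theta(\ell-y)+p(1-\ell+y)=z-vy.$$
Thus $S_j(i)\ge vd_e^2/2$. Adding the two endpoints gives
$$\sum_{j\in\mathcal J_i}S_j(i)\ge vD^2/4. \tag{12}$$

Next, average the bounds $\Delta\le(p+v)\ell$ and $\Delta\le pD$, with weight $(D-1)/(D-\ell)$ on the first. This gives
$$\Delta\le p+vH(\ell),\qquad\text{where}\quad H(x)=\frac{(D-1)x}{D-x}. \tag{13}$$
By (10), (12) and (13), it remains to show that
$$\beta H(\ell)\le(\ell-b)_++bD^2/8. \tag{14}$$

The function $H$ is increasing and convex on $[0,1]$, with $H(1)=1$. If $\ell\le b$, then $\beta H(\ell)\le\beta H(b)$. If $\ell>b$, convexity gives
$$\beta H(\ell)\le(1-\ell)H(b)+(\ell-b)\le\beta H(b)+(\ell-b).$$
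Finally, put $s=D-1$. Using $\beta\le1/2$ and $8s\le(1+2s)^2$, we obtain
$$\beta H(b)=\frac{b\beta s}{s+\beta}\le\frac{bs}{1+2s}\le\frac{b(1+2s)}8\le\frac{bD^2}8 .$$
This proves (14). ∎

*Proof of Lemma 4.* We sum (8) over $i>t$ and take expectations.

First consider the potential. For fixed cells and junctions, it is a convex function of the cell densities and the level $Z_i$. By Lemma 2(1) and the conditional Jensen inequality, $\mathbb E\Psi_i^-\ge\mathbb E\Psi_{i-1}$.

At time $n$, cells of positive density have length at most $1/\rho\le1/2$. Two such cells, if adjacent, fit in one window, so (5) gives $\Psi_n=0$. At time $t$, we have $\Psi_t\ge2-2\sum_{C\in\mathcal P_t}f_t(C)$. Lemma 2(2) now yields
$$\sum_{i>t}\mathbb E\Delta_i\ge\mathbb E\Psi_t\ge2(1-\delta2^t). \tag{15}$$

Now consider the reserves. On each side of a junction $Q_j$, at most one critical query $i$ has $j\in\mathcal J_i$. Indeed, after such a query, every cell adjacent to $Q_j$ on that side has its other endpoint inside $C_i$. That endpoint was created by a short query, so it is not a junction.

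For each $j$ and each side, let $\tau$ be the time of this critical query, or $n$ if there is none. This is a stopping time with $j\le\tau\le n$, so $\mathbb ES_j(\tau)=\mathbb ES_j(j)$. Since the reserves are nonnegative,
$$\mathbb E\sum_{i>t}\sum_{j\in\mathcal J_i}S_j(i)\le2\sum_{j>t}\mathbb ES_j(j).$$
The reserve terms in (8) therefore have nonnegative total expectation, and (15) completes the proof. ∎

### 7.4 Completing the Proof of the Lower Bound

Substituting Lemmas 3 and 4 into (6) gives Proposition 2, because $b+2\beta=1+\beta$. If the strategy is also private, then $Z_0\le1/L$, so
$$n\ge t+L\,c(\rho)-(1+\beta)L\delta2^t. \tag{16}$$
By Lemma 2(3), every integer $t$ with $0\le t\le\lceil\log\frac1{L\delta}\rceil$ satisfies $t\le n$ and may be used here.

For Theorem 1, we have $\beta=0$ and $c(\rho)=k+1$. Take $t=\lceil\log\frac1{L\delta}\rceil$, so that $L\delta2^t<2$. Then (16) gives $n>t+L(k+1)-2$. Since $n$ is an integer,
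$$n\ge t+L(k+1)-1.$$

For Theorem 2, take $t=\lfloor\log\frac1{L\delta}\rfloor=\log\frac1{L\delta}-\varphi$, where $\varphi\in[0,1)$. Then
$$n\ge\log\frac1{L\delta}+L\,c(\rho)-\left(\varphi+\tfrac32\,2^{-\varphi}\right).$$
The expression in parentheses is convex in $\varphi$, with endpoint values $3/2$ and $7/4$, so it is less than $2$. Both theorems are proved. ∎

## 8 Generalizations

Theorem 1 has two arithmetic hypotheses. We relax each in turn.

### 8.1 Arbitrary Values of $L\delta$

**Proposition 3.** *Assume (1). If $\rho$ is a power of two and $\delta\le1/(2L)$, then*
$$0\le N(\varepsilon,\delta,L)-\left(\left\lceil\log\frac1{L\delta}\right\rceil+L\log\rho+L-1\right)\le\lceil\log L\rceil+2 .$$

*Proof.* The first inequality is part of Theorem 1. For the second, modify the strategy of Section 6.4 to use a single wide block, whose length is less than $2\delta$. Select $L$ blocks in Phase 1, which is possible because $2L\delta\le1$. Omit Phase 2, and treat all $L$ blocks as one group.

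There are no double pieces, and Phase 4 takes at most one query. The privacy argument is unchanged. The total is at most $\lceil\log(1/\delta)\rceil+L+kL+1$, which gives the claim. ∎

### 8.2 The Highest Privacy Level

When $\delta=1/L$, the learner cannot leave gaps between groups. In this case we obtain the exact complexity for every real $\rho\ge3$.

**Proposition 4.** *If $L\ge2$, $\delta=1/L$ and $\rho\ge3$, then*
$$N(\varepsilon,\delta,L)=L\lceil\log\rho\rceil+L-1.$$

The proof, in Appendix A.2, shows that privacy forces the posterior to be periodic. If $\rho$ is not a power of two, then $\lceil\log\rho\rceil+1>c(\rho)$. The restriction on $\delta$ in Corollary 1 therefore cannot simply be removed.

## 9 Concluding Remarks

For dyadic parameters, bisection followed by replication is exactly optimal. For other integer ratios $\delta/\varepsilon$, the learner does better for large $L$ by coupling separated groups of searches, provided there is room to separate them. Each unit of privacy then costs $c(\rho)$ queries.

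Three questions remain open.

1. We do not know the true order of the $O(\sqrt L)$ error in Corollary 1.
2. For non-integer $\rho$, our two coefficients of $L$ differ by $(\lceil\rho\rceil-\rho)/\rho$, which is less than $\varepsilon/\delta$.
3. We have not described the transition between Proposition 4 and Corollary 1, which takes place in the range $L<1/\delta<L+2\sqrt L+2$.

## Appendix A: Proofs

Lengths are measured in units of $\delta$, as in Section 7.

### A.1 Proof of Lemma 2

For $\omega\in\{0,1\}^{i-1}$, let $q^\omega(Y)$ be the first $i$ queries that the strategy produces when given the responses $\omega$. Let $\nu_\omega$ be its law. For a query vector $q$, put
$$I_\omega(q)=\{x\in[0,1/\delta):\ \mathbb I(x\le q_j)=\omega_j\text{ for all }j<i\}.$$
Up to endpoints, each of these sets is empty or is a cell determined by $q_1,\dots,q_{i-1}$.

The actual responses equal $\omega$ exactly when $X^*\in I_\omega(q^\omega(Y))$. Since $X^*$ and $Y$ are independent, for Borel sets $E$ and $F$,
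$$\mathbb P\bigl((Q_1,\dots,Q_i)\in E,\ X^*\in F\bigr)=\delta\sum_\omega\int_E\int_F\mathbb I(x\in I_\omega(q))\,dx\,\nu_\omega(dq).$$
Let $\nu=\sum_\omega\nu_\omega$. With respect to the product of $\nu$ and Lebesgue measure, the joint density is
$$\delta\sum_\omega\frac{d\nu_\omega}{d\nu}(q)\,\mathbb I(x\in I_\omega(q)).$$
This is constant in $x$ on each cell of $\mathcal P_{i-1}$, and normalizing it gives $f_i$. The cells of $\mathcal P_{i-1}$ are $\mathcal F_{i-1}$-measurable, so the tower property gives $\mathbb E[\mu_i(C)\mid\mathcal F_{i-1}]=\mu_{i-1}(C)$. Dividing by $|C|$ proves the first claim.

Let $I_t^*$ be the cell of $\mathcal P_t$ containing $X^*$. For fixed $Y$, the response strings of length $t$ partition the target's range into at most $2^t$ intervals, and $I_t^*$ is the one containing $X^*$. Each interval $I$ has probability $\delta|I|$. Hence
$$\mathbb E\sum_{C\in\mathcal P_t}f_t(C)=\mathbb E\frac1{|I_t^*|}\le\delta2^t .$$

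Finally, given $Y$ and all the responses, $\widehat X$ is fixed and $X^*$ is uniform on $I_n^*$. Accuracy forces $|I_n^*|\le1/\rho$ almost surely, so longer cells have posterior mass zero. For almost every $Y$, at most $2^n$ intervals of length at most $1/\rho$ cover a range of length $1/\delta$. Thus $2^n\ge\rho/\delta$. ∎

### A.2 Proof of Proposition 4

The upper bound is Proposition 1. For the lower bound, fix an accurate and private strategy with $n$ queries. The target is uniform on $[0,L)$.

*The posterior is periodic.* Up to endpoints, $L$ windows cover the range, so $Z\ge1/L$. Privacy then forces $Z=1/L$ almost surely. For a window $W\subset[0,L]$, the mass $\mu_i(W)$ has mean $1/L$ and is at most $1/L$ by (5). It therefore equals $1/L$ almost surely. By continuity, this holds for all such windows at once. So $f_i$ has period one, and we regard it as a step function on the circle $\mathbb R/\mathbb Z$.

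Call a point of the circle *complete* if all its lifts in $(0,L)$ have been queried. Let $K_i$ be the number of complete points at time $i$. They divide the circle into arcs; when $K_i\le1$, there is one arc, of length one. By Lemma 2(1), both $f_i$ and $f_{i+1}$ can jump only at points that are complete at time $i$.

*A long arc survives.* We claim that, for every $i$, with positive probability some arc has positive density and length at least $2^{-(K_i-1)_+}$. This holds at $i=0$.

Suppose that such an arc exists at time $i$. By the martingale property, with positive conditional probability it has positive mass at time $i+1$. In that event, $f_{i+1}$ is positive on the whole arc. Query $i+1$ creates at most one complete point. If this point splits the arc in two, keep the longer part. The claim follows by induction.

*Counting.* Take such an outcome at time $n$ for which Lemma 2(3) also holds, and write $K=K_n$.

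If $K=0$, the density is positive everywhere, so all cells have length at most $1/\rho$. Then $n+1\ge\rho L\ge L(\lceil\log\rho\rceil+1)$, where the last step uses $\rho\ge3$.

If $K\ge1$, let $\ell\ge2^{1-K}$ be the length of the surviving arc. Glue the ends of $[0,L]$ together, and count the glued point as one extra query. The complete points account for $KL$ queries. Each of the $L$ lifts of the arc has positive density, so its interior contains at least
$$\lceil\rho\ell\rceil-1\ge\lceil\log(\rho\ell)\rceil\ge\lceil\log\rho\rceil+1-K$$
further queries. Again $n+1\ge L(\lceil\log\rho\rceil+1)$. ∎
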